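# Sharp Excess Risk Rates for Robust Losses under Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan et al. (2023) state an excess risk bound of order complexity/$n$ for Lipschitz losses over bounded classes, assuming only identifiability. We show that no estimator attains this order, even when the noise is symmetric and unimodal, and we determine what can be attained. Our losses form a family of even functions $\rho$ that contains the absolute, Huber, Cauchy and Tukey losses. For well-specified bounded classes of $M$ functions, we find the worst-case minimax risk and the worst-case risk of empirical risk minimization (ERM) up to constants, under a moment bound of any order or under none. With $\epsilon=(\log M)/n\le1$ and no moment bound, the minimax rate is $\epsilon^{3/4}\|\rho'\|_{L^2(0,\epsilon^{-1/2})}$. For the Cauchy loss this is $\epsilon^{3/4}$, while ERM has rate $\epsilon^{2/3}$. If the unconditional noise variance is at most one, the two exponents become $7/8$ and $4/5$. We also treat sparse linear and Hölder classes.

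## 1. Introduction

Consider $n$ independent observations from the regression model
$$Y=f_0(X)+\xi,\qquad f_0\in\mathcal F,\tag{1}$$
where the functions in $\mathcal F$ take values in $[-1,1]$. For a loss $\rho$, the excess risk of a predictor $f$ is
$$\mathcal E(f):=\mathbb E\big[\rho(Y-f(X))-\rho(Y-f_0(X))\big].$$
An ERM is any minimizer of $\sum_i\rho(Y_i-f(X_i))$ over $\mathcal F$.

If $\rho$ is Lipschitz and $|\mathcal F|=M$, ERM has expected excess risk $O(\sqrt{(\log M)/n})$. A Bernstein condition improves this to $O((\log M)/n)$ (Bartlett et al., 2005). Building on the offset Rademacher complexity of Liang et al. (2015), Duan et al. (2023) propose to remove that condition. Their Lemma 4.8 covers the least absolute deviation (LAD), Huber and Cauchy losses. When $f_0$ is a Bayes predictor and the loss is $1$-Lipschitz, it asserts that ERM satisfies
$$\mathbb E\,\mathcal E(\hat f_n)\le 8(1+\log M)/n.\tag{2}$$
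Nothing on the right depends on the noise.

Bound (2) cannot hold in general, because the absolute loss has slow-rate lower bounds (see Audibert, 2009). The classical constructions use two-valued responses, however. They leave open the standard setting for non-convex robust losses, in which $\xi$ is symmetric and unimodal given $X$. There $f_0$ is a Bayes predictor for all the losses above. We ask how close any estimator can come to (2) in this setting, and how the answer depends on the loss.

Fast rates for robust losses have been proved under quantitative conditions on the noise, which then enter the constants. See Steinwart & Christmann (2011), Chinot (2019), Fan et al. (2022) and, for the Cauchy loss with symmetric noise, Wen et al. (2025).

The closest work in technique concerns estimating a common mean from observations with unknown, unequal variances (Chierichetti et al., 2014). Liang & Yuan (2020) hide a narrow Gaussian component under a wide one, and Compton & Valiant (2024) match their lower bounds up to logarithms using tests of symmetry. In that problem about $n^{1/4}$ accurate observations are needed for constant error. Our exponent $3/4$ has the same origin, and we claim no novelty for this threshold. Compton & Valiant (2025) show that, for unknown symmetric unimodal noise, two-point rates for location cannot be attained at every noise law simultaneously. We find that, for the worst-case excess risk over finite classes, ignorance of the noise law costs only a constant.

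Our contributions, for the losses in Assumption 2.1, are the following.

(i) We prove a lower bound for all estimators, using a noise density built from the loss itself. A new entropy bound matches it, without logarithmic factors, for worst-case finite and sparse linear classes.

(ii) We determine the worst-case rate of ERM over finite classes. Without a moment bound, the best minimax rate available to any of our losses is $((\log M)/n)^{3/4}$. It is available exactly when $\rho'\in L^2$, and ERM never attains it. Capping the loss and adding a small multiple of the absolute loss makes ERM optimal.

(iii) For Hölder classes on $[0,1]^d$, the Cauchy loss and no moment bound, the classical nonparametric rate holds below smoothness $3d/2$. Above that smoothness the rate stays at $n^{-3/4}$.

All rates are worst-case rates in expectation, so the hard distributions depend on $n$.

### 1.1. Outlines

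Section 2 states the general results. Sections 3 and 4 specialize them to parametric and nonparametric classes, and Section 5 concludes. Appendices A to C contain the proofs.

### 1.2. Notations

We write $P$ and $P_n$ for population and sample averages, and $a\vee b$ and $a\wedge b$ for the maximum and minimum. The covering number of $\mathcal F$ at radius $t$ in the supremum norm is $N(t,\mathcal F)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the loss and on the moment order $q$. In Section 4 they may also depend on the dimension and the smoothness.

## 2. Main Results

### 2.1. Minimax rates

**Assumption 2.1** (Loss). We have $\rho(u)=\int_0^{|u|}\psi$, where $0\le\psi\le1$ and $\psi(u)/u$ is nonincreasing on $(0,\infty)$. Moreover, $\psi$ is positive and nondecreasing on some interval $(0,u_0]$.

Examples are LAD ($\psi=1$), Huber ($\psi=u\wedge1$), Cauchy ($\psi=2u/(1+u^2)$) and Tukey ($\psi=u(1-u^2)_+^2$). Other values of their tuning parameters are covered after dividing by the Lipschitz constant.

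**Assumption 2.2** (Noise). We have $\xi=WU$, where $W\ge0$ may depend on $X$, and $U$ is uniform on $[-1,1]$ and independent of $(X,W)$. Moreover, $\mathbb E|\xi|^q\le1$ for a given $q\ge0$. The value $q=0$ means that no moment is assumed.

By Khintchine's representation, the first part says that $\xi$ is symmetric and unimodal given $X$. Let $\mathcal P_q(\mathcal F)$ consist of all laws satisfying (1) and Assumption 2.2, with any law of $X$. Define
$$\mathfrak M_n(\mathcal F):=\inf_{\hat f}\sup_{P\in\mathcal P_q(\mathcal F)}\mathbb E\,\mathcal E(\hat f),$$
where $\hat f$ may be randomized and need not belong to $\mathcal F$.

The loss enters through
$$I(w):=\int_0^w\psi^2,\qquad \Lambda(w):=\sqrt{wI(w)}.$$
For $t,\epsilon\in(0,1]$, let $L(t,\epsilon)$ be the positive solution of $L^2(1\vee L)^q=t^2/\epsilon$, and put
$$r(t,\epsilon):=\epsilon\,\Lambda\big(L(t,\epsilon)\big).$$
For $\epsilon>1$ set $r(t,\epsilon):=r(t,1)$.

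**Definition 2.3** (Cube). The class $\mathcal F$ contains an $(m,t)$-cube if there are points $x_0,\dots,x_m$, numbers $y_0,\dots,y_m$ and functions $f_\sigma\in\mathcal F$, $\sigma\in\{\pm1\}^m$, such that $f_\sigma(x_0)=y_0$ and $f_\sigma(x_i)=y_i+\sigma_it$ for $1\le i\le m$.

**Theorem 2.4** (Lower bound). *Under Assumption 2.1, if $\mathcal F$ contains an $(m,t)$-cube with $m\ge1$ and $0<t\le1$, then*
$$\mathfrak M_n(\mathcal F)\ge c\,r(t,m/n).$$
*This remains true if the law of $(X,\xi)$ is known. For $q=0$ the noise can be taken independent of $X$.*

**Theorem 2.5** (Upper bound). *Let Assumption 2.1 hold, and let $N_j:=N(2^{-j},\mathcal F)$ be finite for all $j$. Then*
$$\mathfrak M_n(\mathcal F)\le C\sum_{j\ge2}r\Big(2^{-j},\frac{\log N_j+j}{n}\Big).\tag{3}$$
*Moreover, one estimator, constructed without knowing $\rho$ or $q$, satisfies this bound for all such $\rho$ and all $q\ge0$, with $\log N_j+j+\log n$ in the numerator.*

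**Corollary 2.6** (Finite classes). *Let Assumption 2.1 hold, $M\ge2$ and $\epsilon=(\log M)/n\le1$. Then*
$$\sup_{|\mathcal F|\le M}\mathfrak M_n(\mathcal F)\asymp r(1,\epsilon)=\epsilon^{\beta}\Big(\int_0^{\epsilon^{-1/(2+q)}}\psi^2\Big)^{1/2},\qquad \beta:=\frac{3+2q}{4+2q}.$$

*Remark 2.7.* Since $\beta<1$, no estimator satisfies (2), even with a larger constant, for any of these losses and any $q$. The gap in Duan et al. (2023) is in their Appendices B.1 and C.1. There an expectation $\mathbb E\,h(\hat f_n,\mathbb D)$ is bounded by $\sup_f\mathbb E\,h(f,\mathbb D)$, although $\hat f_n$ depends on the sample $\mathbb D$. Their Theorems 2.1 and 2.3 do not use this step.

### 2.2. Empirical risk minimization

With the convention that division by zero gives $\infty$, define
$$r^{\rm erm}(\epsilon):=\sup_{w\ge1}\ \min\Big\{\frac{\epsilon I(w)}{\psi(w)},\ \sqrt{\frac{\epsilon I(w)}{w^{1+q}}}\Big\}.$$

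**Theorem 2.8** (Rate of ERM). *Let Assumption 2.1 hold, $M\ge2$ and $\epsilon=(\log M)/n\le1$. If $|\mathcal F|\le M$, every ERM satisfies*
$$\sup_{P\in\mathcal P_q(\mathcal F)}\mathbb E\,\mathcal E(\hat f_n)\le C\,r^{\rm erm}(\epsilon).$$
*For some such class, the left side is at least $c\,r^{\rm erm}(\epsilon)$, however ties are broken.*

**Corollary 2.9** (The best exponent). *Under Assumption 2.1, $r(1,\epsilon)\ge c\epsilon^\beta$ for $\epsilon\le1$, and $r(1,\epsilon)\asymp\epsilon^\beta$ if and only if $\int_0^\infty\psi^2<\infty$. For every such loss, whether or not this integral is finite, $r^{\rm erm}(\epsilon)/\epsilon^\beta\to\infty$ as $\epsilon\to0$.*

Table 1 evaluates the two formulas.

*Table 1.* Exponent of $(\log M)/n$ in the worst-case excess risk.

| Loss | Minimax, $q=0$ | ERM, $q=0$ | Minimax, any $q$ | ERM, any $q$ |
|---|---|---|---|---|
| LAD, Huber | $1/2$ | $1/2$ | $\frac{1+q}{2+q}$ | $\frac{1+q}{2+q}$ |
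| Cauchy | $3/4$ | $2/3$ | $\frac{3+2q}{4+2q}$ | $\frac{2+q}{3+q}$ |
| Tukey | $3/4$ | $1/2$ | $\frac{3+2q}{4+2q}$ | $1/2$ |

A small change to the training loss closes the gap.

**Proposition 2.10** (An optimal M-estimator). *In the setting of Theorem 2.8, let $L=\epsilon^{-1/(2+q)}$, and let $\tilde f_n$ be an ERM for*
$$\tilde\rho(u):=\rho(|u|\wedge3L)+\frac{\Lambda(L)}{L}\,|u|.$$
*Then its excess risk for the original loss $\rho$ satisfies $\mathbb E\,\mathcal E(\tilde f_n)\le C\,r(1,\epsilon)$ on $\mathcal P_q(\mathcal F)$.*

For the Cauchy loss and $q=0$, the weight of the absolute loss has order $((\log M)/n)^{1/4}$.

## 3. Applications in Parametric Models

Given a feature map $\varphi:\mathcal X\to\mathbb R^d$ and $1\le k\le d$, let
$$\mathcal F_{\varphi,k}:=\big\{\varphi(\cdot)^T\theta:\ \|\theta\|_0\le k,\ \sup_x|\varphi(x)^T\theta|\le1\big\}.$$

**Corollary 3.1** (Sparse linear regression). *Let Assumption 2.1 hold and $D:=k\log(ed/k)\le n$. Then*
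$$\sup_\varphi\mathfrak M_n(\mathcal F_{\varphi,k})\asymp r(1,D/n).$$
*If $D\ge\log n$, this rate is attained without knowing $\rho$ or $q$. If $k=d$, there is a feature map for which every ERM has worst-case expected excess risk at least $c\,r^{\rm erm}(d/n)$.*

For linear Cauchy regression with $q=0$, the minimax rate is therefore $(d/n)^{3/4}$. ERM can be as slow as $(d/n)^{2/3}$, although the parameter set is convex.

*Remark 3.2.* Duan et al. (2023) bound $\|\varphi(x)\|_2$ and $\|\theta\|_2$ separately. Our upper bound applies to their classes when the product of the two bounds is at most one. Sharpness is asserted only for the normalization above.

## 4. Applications in Nonparametric Models

Let $\mathcal H^\varsigma$ be the unit Hölder ball of smoothness $\varsigma>0$ on $[0,1]^d$, as in Definition 4.6 of Duan et al. (2023).

**Corollary 4.1** (Hölder classes). *Suppose that Assumption 2.1 holds, $\int_0^\infty\psi^2<\infty$, and $\psi(u)/u$ is bounded, as for the Cauchy and Tukey losses. Put $\varsigma_*:=(3+2q)d/2$. Then*
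$$\mathfrak M_n(\mathcal H^\varsigma)\asymp\begin{cases}n^{-2\varsigma/(2\varsigma+d)},&\varsigma<\varsigma_*,\\ n^{-\beta},&\varsigma>\varsigma_*.\end{cases}$$
*For $\varsigma=\varsigma_*$, it lies between $cn^{-\beta}$ and $Cn^{-\beta}\log(2n)$.*

*Remark 4.2.* The lower bound covers deep ReLU estimators of any depth and width. Beyond $\varsigma_*$, additional smoothness does not improve the best possible guarantee.

## 5. Conclusion and Further Work

Under symmetric unimodal noise and Assumption 2.1, the fast rate $\epsilon$ for finite classes must be multiplied by a factor of exact order $\Lambda(\epsilon^{-1/(2+q)})$. For the Cauchy and Tukey losses, ERM loses a further power of $\epsilon$.

We have not determined whether the logarithm at $\varsigma=\varsigma_*$ is needed, nor the exact price of adapting to the loss when the complexity is below $\log n$. The estimator of Theorem 2.5 searches over nets, and an efficient replacement would be valuable.

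## A. Proofs in Section 2

### A.1. Auxiliary lemmas

**Lemma A.1.** *Let $a\ge1$, $w>0$ and $t\in(0,1]$.*

(a) *$w\psi(w)^2\le3I(w)$ and $w\psi(w)^2\le8\int_{w/2}^w\psi^2$.*

(b) *$I(aw)\le a^3I(w)$, $\ a^{1/2}\Lambda(w)\le\Lambda(aw)\le a^2\Lambda(w)$, and $\rho(w)\le\Lambda(w)$.*

(c) *$r$ is nondecreasing in $\epsilon$, $\ r(t,a\epsilon)\le a\,r(t,\epsilon)$, and $r(t/a,\epsilon)\le a^{-1/(2+q)}r(t,\epsilon)$.*

(d) *If $\epsilon\le1$, then $L(t,\epsilon)\ge t$, and every $L\ge L(t,\epsilon)$ satisfies $(t/L)^2\,\mathbb P(W>L)\le(q+1)\epsilon$.*

*Proof.* For (a), integrate the square of $\psi(u)\ge u\psi(w)/w$, valid for $u\le w$. Part (b) follows from $\psi(au)\le a\psi(u)$ and the Cauchy–Schwarz inequality.

For (c), note that $L=L(t,\epsilon)$ decreases with $\epsilon$. By (b), $r=t^2\Lambda(L)/(L^2(1\vee L)^q)$ is nonincreasing in $L$, whereas $r/\epsilon=\Lambda(L)$ is nondecreasing in $L$. This gives the first two claims. Dividing $t$ by $a$ divides $L$ by at least $a^{2/(2+q)}$, and (b) gives the third.

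The first claim in (d) is immediate from the equation for $L$. The second is Markov's inequality with $\mathbb EW^q\le q+1$. □

Define $G_w(s):=\mathbb E[\rho(wU-s)-\rho(wU)]$, so that $\mathcal E(f)=\mathbb E\,G_W(f(X)-f_0(X))$. For a bounded odd function $\chi$, $w>0$ and $s\ge0$,
$$\mathbb E\chi(wU+s)=\frac1{2w}\int_{|w-s|}^{w+s}\chi.\tag{A.1}$$
Applying this to $\rho'$ and integrating gives
$$G_w(s)=\frac1{2w}\int_0^{|s|}\int_{|w-v|}^{w+v}\psi(u)\,du\,dv,\qquad G_0=\rho.\tag{A.2}$$
Thus $G_w(s)$ is nonnegative, nondecreasing in $|s|$, and monotone in $\psi$.

**Lemma A.2.** *Let $s>0$ and $w\ge0$.*

(a) *If $w\ge s$, then $G_w(s)\ge s^2\psi(w)/(8w)$.*

(b) *If $w\ge2s$, then $G_w(s)\le3s^2\psi(w/2)/(2w)$.*

(c) *If $0<z\le w\vee s$, then $G_w(s)\le9s^2\Lambda(z)/z^2$.*

(d) *$\mathbb E[(\rho(wU-s)-\rho(wU))^2]\le s^2\min\{1,I(w+s)/w\}$.*

*Proof.* For $v\le w$, the bound $\psi(u)\ge u\psi(w)/w$ gives
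$$\int_{w-v}^w\psi\ge v\psi(w)/2.\tag{A.3}$$
With (A.2), this proves (a). For (b), use $\psi\le3\psi(w/2)$ on $[w/2,3w/2]$.

If $w\ge2s$, then (b) and Lemma A.1(a) give $G_w(s)\le4s^2\Lambda(w)/w^2$. Otherwise $G_w(s)\le\rho(3s)\le\Lambda(3s)$. Since $\Lambda(z)/z^2$ is nonincreasing, (c) follows.

For (d), use $\psi\le1$, or integrate $(\rho(u-s)-\rho(u))^2\le s\int_{u-s}^u\psi(|v|)^2dv$ over $u\in[-w,w]$. □

The next lemma is a standard bound for finite classes.

**Lemma A.3.** *Let $Z_f$, $f\in\mathcal F$, be functions of an observation, with $|\mathcal F|\le M$, $|Z_f|\le\lambda$ and $PZ_f^2\le\lambda(PZ_f+b)$. If $P_nZ_{\hat f}\le0$, then $\mathbb E\,PZ_{\hat f}\le b+4\lambda(\log M)/n$.*

*Proof.* Put $\eta=1/(2\lambda)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Pe^{-\eta Z_f}\le\exp(-\eta(PZ_f-b)/2)$. Independence and Jensen's inequality give
$$\mathbb E\max_f\{(PZ_f-b)/2-P_nZ_f\}\le(\log M)/(\eta n).$$
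Evaluate the maximum at $\hat f$. □

### A.2. Proof of Theorem 2.4

*Proof.* Put $\epsilon=1\wedge(m/n)$, $L=L(t,\epsilon)$ and $b=1/(2L\Lambda(L))$. We place an inverted copy of the loss on top of a Laplace density:
$$p=p_1+p_2,\qquad p_1(u)=\frac{1-\alpha}{2L}e^{-|u|/L},\qquad p_2(u)=b\,(\rho(L)-\rho(u))_+.$$
Here $\alpha=\int p_2=2b\int_0^Lu\psi(u)\,du\le1/\sqrt3$, by Cauchy–Schwarz. Hence $p$ is a symmetric unimodal density.

*Information.* On $[-L,L]$ we have $p_1\ge1/(13L)$. Also $\int(p_2')^2=2b^2I(L)=1/(2L^3)$. Therefore
$$\int\frac{(p')^2}{p}\le2\int\frac{(p_1')^2}{p_1}+2\int\frac{(p_2')^2}{p_1}\le\frac{15}{L^2}.$$
It follows that
$$\int\Big(\sqrt{p(u-t)}-\sqrt{p(u+t)}\Big)^2du\le4t^2\int\big((\sqrt p)'\big)^2\le\frac{15t^2}{L^2}.\tag{A.4}$$

*Cost of an error.* Under $p$, the variable $W$ has density $-2wp'(w)$, which is at least $2bw\psi(w)$ on $(0,L)$. Let $s=t(1\wedge u_0)/2$. Since $2s\le L\wedge u_0$, we have $I(L)\ge I(2s)\ge2I(s)$. Lemma A.2(a) gives
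$$\mathbb EG_W(t)\ge\mathbb EG_W(s)\ge\frac{bs^2}{4}\big(I(L)-I(s)\big)\ge\frac{s^2\Lambda(L)}{16L^2}.\tag{A.5}$$

*The model.* Let $\gamma=c_0(1\vee L)^{-q}$, where $c_0=\min\{1/60,\,1/(\Gamma(q+1)+1)\}$. Then $\gamma t^2/L^2=c_0\epsilon$. Give mass $\gamma/m$ and noise density $p$ to each of $x_1,\dots,x_m$. Put the remaining mass at $x_0$, with noise density $p$ if $q=0$ and zero noise if $q>0$. In the latter case $\mathbb E|\xi|^q\le\gamma(\Gamma(q+1)+1)L^q\le1$.

We finish with Assouad's argument (Tsybakov, 2009). Take $f_0=f_\sigma$ with $\sigma$ uniform. By (A.4), sample laws whose indices differ in one sign have squared Hellinger distance at most
$$n\,\frac\gamma m\,\frac{15t^2}{L^2}\le15c_0\le\frac14.$$
Their total variation distance is thus at most $1/2$. For every $i$, any estimator consequently has $\sigma_i(\hat f(x_i)-y_i)\le0$ with probability at least $1/4$. On that event its error at $x_i$ is at least $t$. By (A.5), its average excess risk is at least
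$$\frac{\gamma s^2\Lambda(L)}{64L^2}\ge c\,\epsilon\Lambda(L).\qquad\square$$

### A.3. Proof of Theorem 2.5

*Proof.* We select a function by pairwise tests on nets, in the tradition of Le Cam and Birgé (see Birgé, 2006). Each test examines symmetry about a midpoint, as in Compton & Valiant (2024), and carries a quadratic offset, as in Liang et al. (2015). We run separate tests for each dyadic size of the prediction error.

**Step 1: a family of scores.** Fix $t\in(0,1]$ and an integer $\nu\ge0$. Put $L=2^\nu t$ and $J=\nu+5$. Partition $[0,16L]$ into $B_0=[0,t]$ and $B_i=(2^{i-1}t,2^it]$, $1\le i<J$. Given nonnegative integers $a_0,\dots,a_{J-1}$ with sum at most $2J$, define
$$\Delta:=\sum_{i<J}\Big(\frac{a_it}{2^{i+1}JL}\Big)^{1/2}\mathbf 1_{B_i},\qquad \chi(u):=\operatorname{sgn}(u)\Big(\Delta(|u|)+\frac tL\Big).$$
We call $\chi$ a $(t,L)$-score. There are at most $\binom{3J}{J}\le8^J$ of them. Each satisfies $\Delta^2\le t/L$, $\int\Delta^2\le t^2/L$ and $|\chi|\le2$.

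For $s\in[t,8t]$ and $w\ge0$, write $\mu=\mathbb E\chi(wU+s)$. Then
$$\mu\ge\frac tL\Big(1\wedge\frac tw\Big),\qquad \mathbb E\chi(wU+s)^2\le4\mu+2\frac{t^2}{L^2}\mathbf 1\{w>L\}.\tag{A.6}$$
The first inequality follows from (A.1), or directly if $w=0$. For the second, the two bounds on $\Delta$ give
$$\mathbb E\Delta(|wU+s|)^2\le(t/L)(1\wedge t/w)\le\mu,$$
because $|wU+s|$ has density at most $1/w$ when $w>0$. In addition, $t^2/L^2\le\mu$ when $w\le L$.

**Step 2: one score controls the loss.** We claim that some $(t,L)$-score satisfies, for all $w\ge0$ and $s\in[t,8t]$,
$$G_w(12t)\le C\Lambda(L)\Big(\mu+\frac{t^2}{L^2}\mathbf 1\{w>L\}\Big).\tag{A.7}$$
Let $\delta_i=\sup_{u\in B_i}\{\rho(u+20t)-\rho((u-20t)_+)\}$.

- If $i\le6$, then $\delta_i^2\le\Lambda(84t)^2\le CtI(L)$.
- If $i\ge7$, put $z=2^{i-2}t$. The intervals $[u-20t,u+20t]$ with $u\in B_i$ lie in $[z,5z]$, so $\delta_i\le200t\psi(z)$. By Lemma A.1(a), $2^i\delta_i^2\le Ct\int_{z/2}^z\psi^2$.

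The intervals $(z/2,z]$ are disjoint and lie in $(0,4L]$. Hence $\sum_{i<J}2^i\delta_i^2\le C_1tI(L)$ for an absolute constant $C_1$. Choose
$$a_i=\big\lceil J2^i\delta_i^2/(C_1tI(L))\big\rceil.$$
These integers sum to at most $2J$, and $\Delta\ge\delta_i/(\sqrt{2C_1}\,\Lambda(L))$ on $B_i$.

Suppose $w\le L$, and put $R=\rho(w+12t)-\rho((w-12t)_+)$. Every $u\in[|w-s|,w+s]$ satisfies $|u-w|\le8t$ and $u\le9L$, so $\Delta(u)\ge R/(\sqrt{2C_1}\,\Lambda(L))$. By (A.1), or directly if $w=0$,
$$\mu\ge\frac{(1\wedge t/w)R}{\sqrt{2C_1}\,\Lambda(L)}.$$
On the other hand, $G_w(12t)\le(1\wedge12t/w)R$. This follows from (A.2) if $w>12t$, and from $G_w(12t)\le\rho(w+12t)$ otherwise. So (A.7) holds for $w\le L$. For $w>L$ it follows from Lemma A.2(c) with $z=L$.

**Step 3: the estimator.** For $2\le j\le n+1$ put $t_j=2^{-j}$. Let $\mathcal F_j$ be a $t_j$-cover of size $N_j$, and let $\pi_jf\in\mathcal F_j$ be within $t_j$ of $f$. Let $\mathcal S_j$ be a finite set of scores with $t=t_j$, to be chosen in Step 5. Set
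$$\epsilon_j=\big(\log N_j+\log|\mathcal S_j|+j\big)/n.$$
For $f,g\in\mathcal F_j$ and $\chi\in\mathcal S_j$, define
$$Z_{f,g,\chi}(x,y)=\frac1{16}\,\mathbf 1\{4t_j\le|g(x)-f(x)|\le14t_j\}\,\operatorname{sgn}\big(g(x)-f(x)\big)\,\chi\Big(y-\frac{f(x)+g(x)}2\Big)$$
and
$$T_j(f,g,\chi)=P_n\big(Z_{f,g,\chi}-Z_{f,g,\chi}^2\big).$$
Let $\hat f\in\mathcal F$ minimize
$$Q(f):=\max_j\max_{g\in\mathcal F_j,\ \chi\in\mathcal S_j}T_j(\pi_jf,g,\chi)/\epsilon_j.$$
The tuple $(\pi_jf)_j$ takes finitely many values, so a measurable minimizer exists.

**Step 4: analysis of the tests.** Put $g_j=\pi_jf_0$ and $Z=Z_{f,g_j,\chi}$, where $\chi$ is a $(t_j,L)$-score. Where the indicator in $Z$ equals one, the number
$$s=\operatorname{sgn}(g_j-f)\,\big(f_0-(f+g_j)/2\big)$$
lies in $[t_j,8t_j]$. There, given $X$ and $W$, the variable $16Z$ is distributed as $\chi(WU+s)$. With $\tau=(t_j/L)^2\,\mathbb P(W>L)$, (A.6) yields
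$$|Z|\le1/8,\qquad PZ\ge0,\qquad PZ^2\le PZ/4+\tau/128.$$
For $|z|\le1/8$ we have $e^{-z-z^2}\le1-z$ and $e^{-z+z^2}\le1-z+2z^2$. Therefore
$$Pe^{-Z-Z^2}\le1,\qquad Pe^{-Z+Z^2}\le e^{-PZ/2+\tau}.$$
Since $Z_{g_j,f,\chi}=-Z$, both variables
$$A=T_j(g_j,f,\chi),\qquad A'=PZ/2-\tau-T_j(f,g_j,\chi)$$
have exponential moments $\mathbb Ee^{nA}\le1$ and $\mathbb Ee^{nA'}\le1$.

Let $V$ be the maximum of $1$ and of all ratios $A/\epsilon_j$ and $A'/\epsilon_j$. A union bound gives $\mathbb P(V>v)\le2\sum_{j\ge2}e^{-vj}$ for $v\ge1$, so $\mathbb EV\le2$. The bounds on $A$ give $Q(\hat f)\le Q(f_0)\le V$. The bounds on $A'$ then give
$$PZ_{\pi_j\hat f,g_j,\chi}\le2\tau+4V\epsilon_j\qquad\text{for all }j\text{ and }\chi\in\mathcal S_j.\tag{A.8}$$

**Step 5: summing over scales.** Let $\mathcal E_j$ be the contribution to $\mathcal E(\hat f)$ from the set $\{6t_j<|\hat f-f_0|\le12t_j\}$. Then $\mathcal E(\hat f)=\sum_{j\ge2}\mathcal E_j$.

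If $j>n+1$ or $\epsilon_j>1$, Lemma A.2(c) gives $\mathcal E_j\le9\Lambda(12t_j)\le Cr(t_j,1)$, which suffices.

Otherwise, take the least $L=2^\nu t_j$ with $L\ge L(t_j,\epsilon_j)$, and suppose that $\mathcal S_j$ contains the score of Step 2 for this $L$. On the set defining $\mathcal E_j$ we have $4t_j\le|\pi_j\hat f-g_j|\le14t_j$. By (A.7), (A.8) and Lemma A.1(b),(d),
$$\mathbb E\,\mathcal E_j\le C\Lambda(L)(\epsilon_j+\tau)\le C\,r(t_j,\epsilon_j).$$

To obtain (3), let each $\mathcal S_j$ consist of that single score, or of any one score if $\epsilon_j>1$. For the second assertion, let $\mathcal S_j$ contain all scores with $2^\nu\le2\sqrt n$. This set depends on neither $\rho$ nor $q$. It contains the required score because $L(t_j,\epsilon_j)\le t_j\sqrt n$. Since $\log|\mathcal S_j|\le C\log(2n)$, Lemma A.1(c) completes the proof. □

### A.4. Proof of Theorem 2.8

*Proof of the upper bound.* Write $R=r^{\rm erm}(\epsilon)$ and $Z_f=\rho(Y-f(X))-\rho(\xi)$. Then $|Z_f|\le2$ and $PZ_f\ge0$. Taking $w=1$ in the definition shows that $R\ge c\epsilon$.

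If $\psi(4)=0$, then $R\ge c\sqrt\epsilon$. In this case apply Lemma A.3 with $\lambda=2/\sqrt\epsilon$ and $b=2\sqrt\epsilon$.

Suppose $\psi(4)>0$. Condition on $X$ and $W=w$, put $s=|f(X)-f_0(X)|\le2$, and let $m_2$ be the conditional second moment of $Z_f$.

If $w\le2$, the bound $\psi(u)\ge u\psi(4)/4$ on $(0,4]$ and (A.2) give $G_w(s)\ge\psi(4)s^2/8$. So $m_2\le s^2\le CG_w(s)$.

If $w>2$, Lemmas A.2(d) and A.1(b) give $m_2\le8s^2I(w)/w$. By the definition of $R$, one of two cases holds.

- $I(w)\le R\psi(w)/\epsilon$. Then $m_2\le64(R/\epsilon)G_w(s)$, by Lemma A.2(a).
- $I(w)/w\le R^2w^q/\epsilon$. Then $m_2\le32R^2w^q/\epsilon$.

Averaging over $X$ and $W$ gives $PZ_f^2\le C(R/\epsilon)(PZ_f+R)$. Apply Lemma A.3 with $\lambda=CR/\epsilon$ and $b=R$. □

*Proof of the lower bound.* We prove a slightly more general statement. Let $1\le m\le n$, and let $\Theta$ be closed with $\{0,1\}\subseteq\Theta\subseteq[-1,1]$. Consider all functions on $\{x_0,\dots,x_m\}$ that vanish at $x_0$ and take values in $\Theta$. We show that every ERM over this class has worst-case expected excess risk at least $c\,r^{\rm erm}(m/n)$.

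The theorem then follows with $\Theta=\{0,1\}$ and $m=n\wedge\lfloor\log_2M\rfloor$. Indeed, $r^{\rm erm}$ is nondecreasing and $r^{\rm erm}(2\epsilon)\le2r^{\rm erm}(\epsilon)$.

From now on put $\epsilon=m/n$, and let $K\ge2$ be a large constant. The class contains an $(m,1/2)$-cube. If $r^{\rm erm}(\epsilon)\le2K\epsilon$, the claim therefore follows from Theorem 2.4, since $r(1/2,\epsilon)\ge\epsilon\Lambda(1/2)$.

Otherwise choose $w\ge1$ at which the minimum in the definition of $r^{\rm erm}$ has a value $T\ge r^{\rm erm}(\epsilon)/2>K\epsilon$. Set
$$v=\frac{I(w)}w,\qquad a=\frac{\psi(w)}w\vee\sqrt{\epsilon vw^q},\qquad \gamma=\frac{2^{-q}\epsilon v}{a^2},\qquad N=\frac\gamma\epsilon.$$
Then $T=\epsilon v/a$, and consequently
$$a\le v/K\le1/K,\qquad \gamma\le(2w)^{-q},\qquad Nv\ge2^{-q}K^2,\qquad Na\le\sqrt{Nv}.$$

Take $f_0=0$. Give each of $x_1,\dots,x_m$ mass $\gamma/m$. At these points let $W=0$ with probability $a$, and $W=2w$ otherwise. Put the remaining mass at $x_0$, with zero noise. Assumption 2.2 holds.

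For each $i\ge1$, the value $\hat f_n(x_i)$ minimizes over $\Theta$ the process
$$S(\theta)=\sum_{l=1}^n\mathbf 1\{X_l=x_i\}\big(\rho(\xi_l-\theta)-\rho(\xi_l)\big).$$
Given $X=x_i$, let $Z=\rho(\xi-1)-\rho(\xi)$. Lemma A.2(b) gives $0\le\mathbb EZ\le2a$.

By (A.3), the integral $\int_0^{2w}(\rho(u+1)-\rho(u))^2du$ is at least $(I(w)-I(1))/4$. It is also at least a positive constant, since $\rho$ is continuous and $\rho(1)>0$. Hence it is at least $cI(w)$, and by symmetry $\mathbb EZ^2\ge cv$. For $K$ large we obtain
$$\mathbb ES(1)\le2\sqrt{Nv},\qquad \operatorname{Var}S(1)\ge N(cv-4a^2)\ge cNv/2.$$
The summands are bounded by one, so the Berry–Esseen error is at most $C/\sqrt{Nv}\le C'/K$. For $K$ large, there is therefore a constant $c_1>0$ with
$$\mathbb P\big(S(1)\le-\sqrt{Nv}\big)\ge2c_1.$$

For almost every $|\theta|\le1$ we have $\operatorname{Var}S'(\theta)\le N(a+I(3w)/(2w))\le CNv$. As $S(0)=0$, it follows for $\eta\le1$ that
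$$\mathbb E\sup_{|\theta|\le\eta}|S(\theta)-\mathbb ES(\theta)|\le\int_{-\eta}^\eta\sqrt{\operatorname{Var}S'(\theta)}\,d\theta\le C\eta\sqrt{Nv}.$$
Choose a constant $\eta\in(0,1)$ with $C\eta\le c_1$. Since $\mathbb ES(\theta)\ge0$, Markov's inequality shows that $S(1)<\min_{|\theta|\le\eta}S(\theta)$ with probability at least $c_1$. On that event every minimizer has absolute value above $\eta$. The atom $W=0$ alone then gives
$$\mathbb E\,\mathcal E(\hat f_n)\ge c_1\gamma a\rho(\eta)=c_12^{-q}\rho(\eta)\,T.\qquad\square$$

### A.5. Proofs of Corollaries 2.6 and 2.9 and Proposition 2.10

*Proof of Corollary 2.6.* For $j\ge2$ we have $\log N_j+j\le2j\log M$. By Lemma A.1(c), the sum in (3) is at most $r(1,\epsilon)\sum_j2j\,2^{-j/(2+q)}$. For the lower bound, apply Theorem 2.4 to a $(\lfloor\log_2M\rfloor,1)$-cube and use Lemma A.1(c). Finally, $L(1,\epsilon)=\epsilon^{-1/(2+q)}$ gives the displayed formula. □

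*Proof of Corollary 2.9.* Put $L=\epsilon^{-1/(2+q)}$, so that $\epsilon^\beta=\epsilon\sqrt L$ and $r(1,\epsilon)=\epsilon^\beta\sqrt{I(L)}$. This proves the claims about $r$.

Taking $w=L$ and using Lemma A.1(a) gives $r^{\rm erm}(\epsilon)\ge r(1,\epsilon)/\sqrt3$. This settles the case $I(\infty)=\infty$.

If $I(\infty)<\infty$, Lemma A.1(a) shows that $\sqrt w\,\psi(w)\to0$. Fix $\eta>0$ and take $w=\eta L$. After division by $\epsilon^\beta$, the two terms defining $r^{\rm erm}$ are
$$\frac{\sqrt\eta\,I(w)}{\sqrt w\,\psi(w)}\qquad\text{and}\qquad \eta^{-(1+q)/2}\sqrt{I(w)}.$$
The first tends to infinity as $\epsilon\to0$. The limit of the second can be made arbitrarily large by the choice of $\eta$. □

*Proof of Proposition 2.10.* Put $\lambda=\Lambda(L)\ge\Lambda(1)$ and $h=\lambda/L\le1$, so that $\lambda h=I(L)$. Let $\tilde Z_f$ be the excess loss for $\tilde\rho$. Then $|\tilde Z_f|\le4\le C\lambda$. Condition on $X$ and $W=w$, and put $s=|f(X)-f_0(X)|\le2$.

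By (A.2), the capped part of $\tilde\rho$ has nonnegative excess. The absolute loss has excess at least $s^2/(2(w\vee2))$. So the conditional mean of $\tilde Z_f$ is at least $hs^2/(2(w\vee2))$.

Lemma A.2(d), applied to the capped loss, bounds the conditional second moment by
$$2s^2\min\{1,I(3L)/w\}+2h^2s^2\le C\lambda\,\frac{hs^2}{w\vee2}+\frac{8\lambda^2}{L^2}\mathbf 1\{w>L\}.$$
Here we used $I(1)\le I(L)$, $I(3L)\le27I(L)$ and $h^2=\lambda h/L$. Lemma A.1(d) now gives $P\tilde Z_f^2\le C\lambda(P\tilde Z_f+\lambda\epsilon)$. Hence $\mathbb E\,P\tilde Z_{\tilde f_n}\le C\lambda\epsilon$, by Lemma A.3.

For $w\le L$ the cap is inactive, so $G_w(s)$ is at most the conditional mean of $\tilde Z_f$. For $w>L$, Lemma A.2(c) gives $G_w(s)\le36\lambda/L^2$. Thus $\mathcal E(f)\le P\tilde Z_f+C\lambda\epsilon$ for every $f\in\mathcal F$. Since $\lambda\epsilon=r(1,\epsilon)$, the proof is complete. □

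## B. Proofs in Section 3

*Proof of Corollary 3.1.* The class is a union of $\binom dk$ unit balls of normed spaces of dimension at most $k$. The volume bound gives $N_j\le\binom dk(3\cdot2^j)^k$, so $\log N_j+j\le CjD$. If $D\ge\log n$, the same bound holds after adding $\log n$. Both upper bounds follow from Theorem 2.5, as in the proof of Corollary 2.6.

If $d\ge2k$, put $b=\lfloor\log_2(d/k)\rfloor$, and take a point $x_0$ together with $k$ groups of $b$ points. To each group assign $2^b$ features that realize all sign patterns on that group and vanish elsewhere. Set any remaining features to zero. Sums of one feature per group form a $(kb,1)$-cube. If $d<2k$, the choice $\varphi(x_0)=0$, $\varphi(x_i)=e_i$ gives a $(k,1)$-cube. In both cases the cube has dimension at least $cD$, and Theorem 2.4 applies.

For $k=d$, the latter feature map gives the class of Appendix A.4 with $m=d$ and $\Theta=[-1,1]$. This proves the claim about ERM. □

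## C. Proofs in Section 4

*Proof of Corollary 4.1.* The assumptions give $\psi(u)\asymp u$ near zero, and hence $\Lambda(w)\asymp w^2\wedge w^{1/2}$. Therefore
$$r(t,\epsilon)\asymp\min\{t^2,\ \epsilon^\beta t^{2(1-\beta)}\}.$$
Put $p=d/\varsigma$. The Kolmogorov–Tikhomirov bound states that $\log N(t,\mathcal H^\varsigma)\le Ct^{-p}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). The term of (3) with $t=2^{-j}$ is thus at most
$$C\min\{t^2,\ n^{-\beta}t^{\,2-\beta(2+p)}\}.$$
The exponent $2-\beta(2+p)$ has the sign of $\varsigma-\varsigma_*$. If it is positive, the sum is $O(n^{-\beta})$. Otherwise split the sum at $t=n^{-1/(2+p)}$. This gives $O(n^{-2/(2+p)})$ when the exponent is negative, and $O(n^{-\beta}\log(2n))$ when it is zero.

For the lower bounds, fix a smooth function $\phi$ supported inside $(-1/2,1/2)^d$ with $\phi(0)=1$. For an integer $K\ge2$, divide $[0,1]^d$ into $K^d$ equal cells with centres $x_0,\dots,x_m$. With $t=cK^{-\varsigma}$ and $c$ small, the functions
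$$f_\sigma(x)=t\sum_{i=1}^m\sigma_i\,\phi(K(x-x_i))$$
belong to $\mathcal H^\varsigma$ and form a $(K^d-1,t)$-cube. Theorem 2.4 with $K=2$ gives $cn^{-\beta}$. With $K=\lceil2n^{1/(2\varsigma+d)}\rceil$ we have $m/n\asymp t^2$, and it gives $cn^{-2\varsigma/(2\varsigma+d)}$. □
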